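# ANCHORREPAIR: CERTIFIABLE MINIMUM REPAIR OF AGENT MEMORY UNDER STOCHASTIC REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One failed replay does not rule out a memory repair when the agent samples its actions. For deterministic, read-only agents that retrieve at most $m$ records, the WitRepair paper shows that deletions of size at most $k$ form at most $Q=\binom{m+k}{k}$ classes, each settled by one replay. We extend its search bound to stochastic agents that may also write to memory. We assume deletion-stable retrieval and independent replays, each of which may delete any actionable subset. Our procedure finds a repair and excludes every smaller one, with tolerance $\varepsilon$ and failure probability $\delta$, using a number of replays independent of the store size. If $m$ or $k$ is bounded and at least $m+2k$ records are actionable, the optimal number is $\Theta\big(Q\varepsilon^{-2}(\ln(1/\delta)+k/m)\big)$. For such stores, arbitrary $m,k$, and sufficiently small $\varepsilon$, our upper and lower bounds differ by a factor $O(\ln(m+2))$.

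## 1 INTRODUCTION

A harmful record can remain in an agent's memory and affect many later tasks (Chen et al., 2024). Deleting it may expose another harmful record, so a proposed repair has to be tested by running the agent again. Showing that a repair is as small as possible also requires evidence against every smaller deletion.

WitRepair (Anonymous, 2026) makes this evidence reusable. An execution trace records which items were skipped and which were returned. Every deletion consistent with those facts reproduces the execution. For a deterministic, read-only agent making $T$ reads of width $q$, deletions of size at most $k$ produce at most $Q=\binom{qT+k}{k}$ traces. This count is tight and does not depend on the number $n$ of actionable records.

The argument does not cover sampled generations or random tool outcomes. Each replay then induces a different partition of the deletion sets and reveals only one cell of it. For this case, Appendix F.2 of WitRepair samples every smaller candidate separately, at a cost that can grow like $n^k$. General bandit methods share observations among candidates, but their bounds still grow with $\ln n$.

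We introduce AnchorRepair, which reduces the stochastic problem to a short list of candidates. It rests on a trade-off. A trace that skips many records is hard to sample, but it leaves few ways to complete a repair. A trace that skips few records leaves many completions, but can be sampled often. Balancing these two costs removes the dependence on $n$.

We establish three results under deletion-stable retrieval and independent replay, writing $m=qT$. First, we give two replay bounds that hold for every store size. Second, for $n\ge m+2k$ we prove a lower bound that matches them whenever $m$ or $k$ is bounded. For fixed $k$, the optimal cost is $\Theta(Q\varepsilon^{-2}\ln(1/\delta))$, the same as for $Q$ fixed classes with noisy labels. Third, the lower bound shows that this equality fails for large repairs. With a single top-1 read, deterministic search needs $k+1$ replays, whereas stochastic search needs $\Theta(k^2/\varepsilon^2)$ at constant confidence.

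## 2 PROBLEM FORMULATION

**Retrieval model.** Let $A$ be the set of $n$ actionable records. A replay takes any $X\subseteq A$, resets the agent, deletes $X$, and draws an independent hidden seed $\omega$. The seed contains all randomness and may include the task itself.

The agent makes at most $T$ reads. The ranking at each read is determined by the seed and the preceding history. The read returns the first $q$ undeleted records, or all of them if fewer remain. Deletion affects the execution only through these lists. The agent may write new, non-actionable records and retrieve them later in the replay.

**Traces.** A replay reveals a trace $\tau$ consisting of the deleted records $D_\tau$ that were skipped, the actionable records $S_\tau$ that were returned, and a success label $\Phi_\tau\in\{0,1\}$. As in WitRepair, $\tau$ *matches* $R$ when its guard

$$G_\tau(R)=\mathbf 1[D_\tau\subseteq R,\ S_\tau\cap R=\varnothing]$$

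equals one. For a fixed seed, execution is a decision tree that asks whether an actionable record is deleted when it is first scanned. Its leaves are the traces. Every path has at most $m=qT$ answers "kept", and $R$ reaches the unique leaf $\tau_\omega(R)$ that matches it.

Write $\mathbb E_R$ and $\Pr_R$ for the law of $\tau_\omega(R)$. The value of a deletion is $V(R)=\mathbb E_R\Phi_\tau$. We do not assume that $V$ is monotone.

**Minimum repair and certificate.** Fix a size limit $k$ and a threshold $\theta$. A procedure is *$(\varepsilon,\delta)$-correct* if, for every agent, it does one of the following with probability at least $1-\delta$:

- It returns $R$ with $|R|\le k$ and $V(R)\ge\theta-\varepsilon$, and every smaller set has value below $\theta$.
- It returns NONE, and every set of size at most $k$ has value below $\theta$.

For deterministic agents, $\theta=1$ and $\varepsilon<1$, the valid outputs are exactly those of the WitRepair problem. Let $N^\star$ be the least replay budget that permits an $(\varepsilon,\delta)$-correct procedure for every threshold. We count replays and do not bound computation.

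Throughout, $m,k\ge1$, $0<\varepsilon\le1/16$, $0<\delta\le1/4$, and

$$Q=\binom{m+k}{k},\qquad r=\min\{m,k\},\qquad \ell=\ln(m+2).$$

The constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise.

## 3 ANCHORREPAIR

The procedure below has tolerance $O(\varepsilon)$ and failure probability $O(\delta)$. Rescaling both parameters makes it $(\varepsilon,\delta)$-correct. Each stage uses fresh replays.

Let $\kappa=\sqrt{8r}$. There are two variants, $\gamma=1$ and $\gamma=\kappa$. Set

$$h_j=\ln\frac\gamma\delta+\Big(j+\frac km\Big)\ell,\qquad Z=h_0Q+\ell\sum_{d=0}^{k-1}\binom{m+d}{d},\qquad W=\kappa Z,\qquad U=\frac W\gamma .$$

The sum equals $\binom{m+k}{k-1}=Qk/(m+1)$. Hence

$$h_0\ge1,\qquad \gamma e^{-h_0}\le\delta,\qquad h_k\le(m+1)h_0,\qquad h_0Q\le Z\le2h_0Q. \tag{1}$$

### 3.1 PROBES AND CLOSURES

A trace is *short* if $|D_\tau|\le k$. For a short trace put $h(\tau)=h_{k-|D_\tau|}$. A *sampler with propensity $P$* makes one replay and, for every seed, outputs each short leaf $\tau$ with probability $P(\tau)$. Here $P$ is a known function of $(D_\tau,S_\tau)$. With the remaining probability the sampler outputs $\bot$, which matches no set.

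A *probe* is a sampler with propensity $h(\tau)/W$. Appendix A.1 constructs one by random deletion.

Draw $M=\lceil6W/\varepsilon\rceil$ probes. For $|R|\le k$, the *closure* $\bar R\subseteq R$ is the union of $D_\tau$ over those probes that match $R$. The completions of a set $D$ are

$$\mathcal N(D)=\{D\cup\bar R:\ D\subseteq R\subseteq A,\ |R|\le k\}.$$

### 3.2 ANCHORS AND GROUPS

Draw $\lceil W/\varepsilon\rceil$ further probes. The *scales* are $H=2^ih_0$ for $0\le i\le\lceil\log_2(m+1)\rceil$. For each scale put

$$\eta_H=\max\{\varepsilon,\ h_0/(\gamma H)\}.$$

Among the first $\lceil W/\eta_H\rceil$ of these probes, take the traces with $h(\tau)\le H$. Their sets $D_\tau$ are the *anchors* of scale $H$. Each anchor $D$ satisfies $k-|D|\le H/\ell$.

Split the anchors of scale $H$ into as few groups as possible, each of size at most $\lceil e^{4H}\rceil$. The candidates of a group are the completions of its anchors.

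### 3.3 SHARED ESTIMATES AND SIZE-ORDERED SELECTION

If $\gamma=1$, let $P$ be the probe propensity. If $\gamma=\kappa$, learn $P$ as in Appendix A.4. Draw $N=\lceil U/\varepsilon^2\rceil$ samples $\tau_t$ with propensity $P$. At scale $H$, set $\lambda=\varepsilon H/U$ and

$$f_R(\tau)=\frac{G_\tau(R)\Phi_\tau}{P(\tau)+\lambda},\qquad \widehat V_H(R)=\frac1N\sum_{t=1}^Nf_R(\tau_t), \tag{2}$$

with $f_R(\bot)=0$.

Each group nominates a smallest candidate with $\widehat V_H(R)\ge\theta-172\varepsilon$, if it has one. The nominees are sorted by size and tested directly by the selection procedure of Appendix A.6. The analysis needs accurate estimates in only one group, so it avoids a union bound over all candidates.

## 4 THEORY

This section states the results. Appendix A contains the proofs.

**Theorem 1 (Replay complexity independent of store size).** *In the model of Section 2, for every $n$,*

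$$N^\star\le C\sqrt r\;\frac{Q}{\varepsilon^2}\Big(\ln\frac1\delta+\frac{k\ell}m\Big) \tag{3}$$

*and*

$$N^\star\le C\,Q\Big(\frac1{\varepsilon^2}+r^2\ell\Big)\Big(\ln\frac r\delta+\frac{k\ell}m\Big). \tag{4}$$

The completions of an anchor that leaves $j$ deletions unspecified have metric entropy $O(j\ell)$ at constant radius. Probes give such traces an extra weight proportional to $j\ell$. The total extra weight over all leaves is at most $Qk\ell/(m+1)$, which accounts for the term $k\ell/m$.

**Theorem 2 (Lower bound).** *If $n\ge m+2k$, then for $\theta=\frac12+2\varepsilon$ every $(\varepsilon,\delta)$-correct procedure makes at least*

$$c\,\frac Q{\varepsilon^2}\Big(\ln\frac1\delta+\frac km\Big) \tag{5}$$

*replays in expectation on some read-only agent. This holds even if each replay reveals its full rankings.*

The first term is the usual cost of testing $Q$ noisy classes. For the second, we hide a sign pattern of length $\Theta(k/m)$ behind one of $\Omega(Q)$ retrieved contexts. The signs cancel on average, so each context takes $\Omega(k/(m\varepsilon^2))$ replays to exclude.

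**Corollary 1 (Matching rates).** *Let $n\ge m+2k$.*

1. *If $\min\{m,k\}\le r_0$, then, with constants depending only on $r_0$,*
$$N^\star=\Theta\Big(\frac Q{\varepsilon^2}\Big(\ln\frac1\delta+\frac km\Big)\Big).$$
2. *If $k\le m$, $\delta\le1/k$ and $\varepsilon\le1/(k\sqrt\ell)$, then $N^\star=\Theta(Q\varepsilon^{-2}\ln(1/\delta))$ with absolute constants.*
3. *For all $m,k$ and $\varepsilon\le1/(r\sqrt\ell)$, the bounds (4) and (5) differ by a factor $O(\ell)$.*

At constant confidence, the first rate is $\Theta\big(\binom{m+k+1}{k}\varepsilon^{-2}\big)$. The binomial coefficient is the deterministic class count with one more retrieved record.

## 5 RELATED WORK

**Memory repair.** The trace guards and the count $Q$ are from WitRepair (Anonymous, 2026, Theorems 2 and 3). A related search for nearest counterfactuals in deterministic decision trees appears in Blanc et al. (2022). MemSurgeon bounds the remaining attack rate of a selected repair using held-out queries (Sui et al., 2026). Uproot computes minimum hitting sets of discovered derivation routes under a monotonicity assumption (Al Farisi & Tan, 2026). We study the cost of statistically excluding all smaller repairs.

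**Bandits with shared observations.** One can regard the family $\Pi$ of deletions of size at most $k$ as experts choosing among $Q$ traces. At constant confidence, Exp4 then nearly maximizes $V$ in $O(Q\varepsilon^{-2}\ln|\Pi|)$ replays (Auer et al., 2002). Kale (2014) reduces the logarithm to order $\ln(2+|\Pi|/Q)$, which is optimal for regret against general experts (Chase et al., 2025). This factor is unbounded as $n$ grows. Theorem 1 removes the dependence on $n$ for deletion sets.

Chen et al. (2023) characterize bandits whose arms are observed in fixed groups. Our partition changes on every replay. Hiding a testing problem in one of many groups, as we do in Theorem 2, follows this literature, including Ito (2024).

**Agnostic policy learning.** Trajectory trees evaluate many policies on a common random environment (Kearns et al., 1999). Their cost is governed by spanning capacity, an analogue of $Q$, together with $\ln|\Pi|$ (Jia et al., 2023). They require a simulator that can branch an execution. Without one, polynomial spanning capacity does not in general give polynomial sample complexity (Jia et al., 2023; Li et al., 2026).

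**Borrowed techniques.** Random deletion is the weighting behind the set-pair inequality of Tuza (1987). Closures are standard in concept learning (Helmbold et al., 1990). Lemma 3 is a fingerprint argument in the style of Kleitman and Winston (1982), and Lemma 4 uses multiplicative weights. Estimator (2) is implicit exploration, with the one-sided moment bound of Neu (2015), which we combine with standard chaining. The first lower-bound term follows Mannor and Tsitsiklis (2004). The second uses a second-moment calculation familiar from spiked matrix models (Perry et al., 2018).

## 6 CONCLUSION

Under deletion-stable retrieval and independent replay, the cost of certifying a minimum repair up to a given tolerance is bounded independently of store size. Neither determinism nor read-only memory is needed. The optimal replay count is determined up to constants in the first two regimes of Corollary 1. When $m$ and $k$ both grow, a gap of at most $O(\ell)$ remains at small tolerance, and at most $O(\sqrt r\,\ell)$ in general. We leave open whether these gaps can be closed, and whether the upper bounds hold when exploratory replays must also delete at most $k$ records.

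## A PROOFS AND STRUCTURAL DETAILS

Define the pseudometric $\Delta(R,R')=\Pr[\tau_\omega(R)\ne\tau_\omega(R')]$. It bounds $|V(R)-V(R')|$. For $F\subseteq R$, the guards give

$$\Delta(F,R)=\Pr\nolimits_R[D_\tau\not\subseteq F]=\Pr\nolimits_F[S_\tau\cap R\ne\varnothing]. \tag{6}$$

For a sampler with propensity $P$ and a set $R$ with $|R|\le k$, conditioning on the seed gives

$$\mathbb E[G_\tau(R)f(\tau)]=\mathbb E_R[P(\tau)f(\tau)]. \tag{7}$$

We also use two martingale bounds. Let $\zeta_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$. Each of

$$\sum_t\mu_t\le2\sum_t\zeta_t+2h_0,\qquad \sum_t\zeta_t\le2\sum_t\mu_t+h_0 \tag{8}$$

fails with probability at most $e^{-h_0}\le\delta$. Indeed, $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. Hence $\exp\sum(\mu_t/2-\zeta_t)$ and $\exp\sum(\zeta_t-2\mu_t)$ are supermartingales, and Markov's inequality applies.

### A.1 TRACE COUNTS AND PROBES

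The first lemma is the WitRepair count, applied after fixing some deletions.

**Lemma 1.** *Fix a seed, $F\subseteq A$ and an integer $a\ge0$. At most $\binom{m+a}{a}\le(m+1)^a$ leaves satisfy $S_\tau\cap F=\varnothing$ and $|D_\tau\setminus F|\le a$. Consequently $\sum_{\tau\text{ short}}h(\tau)\le Z$.*

*Proof.* Answer "deleted" to every test in $F$ and contract those tests. The answer words of the leaves in question form a prefix-free set. Each has at most $m$ letters "kept" and at most $a$ letters "deleted". Padding to exactly these numbers of letters is injective, which proves the count.

For the last claim, write $h(\tau)=h_0+\ell\sum_{d<k}\mathbf 1[|D_\tau|\le d]$ and apply the count with $F=\varnothing$. ∎

**Constructing a probe.** Choose $d=k$ with probability $h_0Q/Z$, and each $0\le d<k$ with probability $\ell\binom{m+d}{d}/Z$. Delete each actionable record independently with probability $p_d=d/(m+d)$, and replay. Given the seed, leaf $\tau$ is reached with probability

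$$\pi(\tau)=\sum_{d=0}^k\Pr[d]\;p_d^{|D_\tau|}(1-p_d)^{|S_\tau|},$$

where $0^0=1$. For $d\ge1$, the standard binomial estimate (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7) states that

$$\binom{m+d}{d}p_d^d(1-p_d)^m\ge\sqrt{\frac{m+d}{8md}}.$$

The right side is at least $1/\kappa$. For $d=0$ the left side equals one. For a short trace, summing over $d\ge|D_\tau|$ therefore gives $\pi(\tau)\ge h(\tau)/W$. Output a short trace with probability $h(\tau)/(W\pi(\tau))$, and output $\bot$ in all other cases. The resulting propensity is exactly $h(\tau)/W$.

### A.2 ACCURACY AND NUMBER OF CLOSURES

**Lemma 2.**

*(i) For each fixed $R$ with $|R|\le k$, we have $\Delta(\bar R,R)\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) For each fixed $D$ with $j=k-|D|\ge0$,*
$$\mathbb E|\mathcal N(D)|\le e^{h_0}\big(8(m+1)^2/\varepsilon\big)^j.$$

*Proof.* (i) Let $F_t$ be the closure of $R$ after $t$ probes, with $F_0=\varnothing$. Put $\zeta_t=h_0/h(\tau_t)$ if $F_t\ne F_{t-1}$, and $\zeta_t=0$ otherwise. By (6) and (7),

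$$\mu_t=\frac{h_0}W\Delta(F_{t-1},R)\ge\frac{h_0}W\Delta(\bar R,R).$$

When the closure grows, $D_{\tau_t}\subseteq F_t$, so $h(\tau_t)\ge h_{k-|F_t|}$. The sizes $|F_t|$ at these times are distinct. By (1),

$$\sum_t\zeta_t\le\sum_{j=0}^k\frac{h_0}{h_j}\le1+\frac{h_0}\ell\ln\frac{h_k}{h_0}\le2h_0 .$$

With probability at least $1-\delta$, (8) now gives $Mh_0\Delta(\bar R,R)/W\le6h_0$. This proves (i).

(ii) Build $D\cup\bar R$ from $D$ by processing the matching probes in order. Let $t_1<\dots<t_s$ be the times at which the set grows, and let $a_1,\dots,a_s\ge1$ be the increments. The times determine the final set, and $\sum_ia_i\le j$. At time $t_i$, the returned records avoid the current set, because that set lies in $R$.

Now prescribe the times and increments. Given the earlier probes, Lemma 1 shows that probe $t_i$ returns no record of the current set and adds exactly $a_i$ records with probability at most $(m+1)^{a_i}h_k/W$. There are $\binom js$ increment sequences of length $s$, so

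$$\mathbb E|\mathcal N(D)|\le(m+1)^j\sum_{s=0}^j\binom js\binom Ms\Big(\frac{h_k}W\Big)^s .$$

Since $M\le7W/\varepsilon$,

$$\binom Ms\Big(\frac{h_k}W\Big)^s\le\Big(\frac{7(m+1)}\varepsilon\Big)^s\frac{h_0^s}{s!}\le e^{h_0}\Big(\frac{7(m+1)}\varepsilon\Big)^s.$$

The binomial theorem finishes the proof. ∎

### A.3 COVERS AROUND AN ANCHOR

These covers are used only in the analysis.

**Lemma 3.** *Let $j=k-|D|\ge0$ and $0<u\le1$. There is a family of at most $(4em/u)^j$ sets, each of size at most $k$, such that every $R\supseteq D$ with $|R|\le k$ is within $\Delta$-distance $u$ of a member.*

*Proof.* Let $K=\lceil m/u\rceil\le2m/u$. For each $F$, order $A\setminus F$ by decreasing weight $w_F(x)=\Pr_F[x\in S_\tau]$, with fixed tie breaking. These weights sum to at most $m$.

Given $R$, start with $F=D$. If for some $a\ge1$ at least $a$ members of $R\setminus F$ have rank at most $Ka$, add $a$ of them to $F$, recompute the order, and repeat.

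At termination, the $a$-th member of $R\setminus F$ has rank greater than $Ka$. Its weight is therefore at most the average weight of ranks $K(a-1)+1,\dots,Ka$. Summing over $a$ and using (6) gives $\Delta(F,R)\le m/K\le u$.

There are at most $2^j$ sequences of step sizes. A step of size $a$ has at most $\binom{Ka}a\le(eK)^a$ outcomes. Thus at most $(2eK)^j$ terminal sets occur. ∎

### A.4 LEARNING THE SAMPLER

**Lemma 4.** *One can construct a sampler with $P(\tau)\ge h(\tau)/(2W)$ such that, for each fixed $R$ with $|R|\le k$,*

$$\mathbb E_{\bar R}\big[h(\tau)/P(\tau)\big]\le40U \tag{9}$$

*with probability at least $1-3\delta$. The construction needs no further replays if $\gamma=1$, and $O(Qh_0(\varepsilon^{-2}+r^2\ell))$ further replays if $\gamma=\kappa$.*

*Proof.* If $\gamma=1$, use probes, for which $h/P=W=U$.

Suppose $\gamma=\kappa$, so that $U=Z$. Put

$$\Lambda=2h_0+k\ln\frac{8(m+1)^2}\varepsilon,\qquad L=\Big\lceil\frac{\Lambda W^2}{h_0Z}\Big\rceil .$$

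By Lemma 2(ii) and Markov's inequality, $\ln|\mathcal N(\varnothing)|\le\Lambda$ with probability at least $1-\delta$. Condition on closure probes for which this holds.

Let $\nu_1$ be uniform on $\mathcal N(\varnothing)$. In round $t\le L$, define

$$P_t(\tau)=\frac12\sum_F\nu_t(F)G_\tau(F)+\frac{h(\tau)}{2W}.$$

This is the propensity of an equal mixture of replaying $F\sim\nu_t$ and drawing a probe. Draw a fresh probe $\tau_t$ and set

$$g_t(F)=\frac{h_0\,G_{\tau_t}(F)}{2WP_t(\tau_t)}\in[0,1],\qquad \nu_{t+1}(F)=\nu_t(F)\,\frac{1+g_t(F)}{1+\bar g_t}.$$

Here $\bar g_t=\sum_F\nu_t(F)g_t(F)$, and $g_t=0$ if $\tau_t=\bot$.

We have $\bar g_t\le h_0/W$. By Lemma 1, $\tau_t\ne\bot$ with probability at most $Z/W$. The conditional means of $\bar g_t$ thus sum to at most $2\Lambda$. By (8), $\sum_t\bar g_t\le5\Lambda$ except with probability $\delta$.

Since $\nu_{L+1}(\bar R)\le1$ and $2^y\le1+y\le e^y$ on $[0,1]$, it follows that $\sum_tg_t(\bar R)\le6\Lambda/\ln2\le9\Lambda$. By (7) and (8), except with a further probability $\delta$,

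$$\frac{h_0}{2W^2}\sum_{t=1}^L\mathbb E_{\bar R}[h/P_t]\le20\Lambda .$$

Take $P=L^{-1}\sum_tP_t$. Convexity of $1/x$ gives (9).

It remains to bound the cost $L=O(rQ\Lambda)$. Since $h_0\ge\max\{1,k/m\}$, we have $k\le rh_0$. Hence $L=O\big(Qh_0r^2(\ell+\ln(1/\varepsilon))\big)$. Finally,

$$r^2\ln\frac1\varepsilon=r^2\ln r+r^2\ln\frac1{r\varepsilon}\le r^2\ell+\varepsilon^{-2}. \qquad ∎$$

### A.5 ESTIMATION WITHIN ONE GROUP

**Lemma 5.** *Fix a scale $H$ and a sampler with $P\ge h/(2W)$. All sets below have size at most $k$.*

*(i) For fixed $R$, with probability at least $1-\delta$,*
$$\widehat V_H(R)\ge V(R)-2\beta(R)-\varepsilon,\qquad\text{where }\ \beta(R)=\mathbb E_R\frac\lambda{P+\lambda}.$$

*(ii) Let $\psi(u)=C_1H(1+\ln(1/u)/\ell)$ for an absolute constant $C_1$. Suppose a fixed family $\mathcal G$ has $\ln|\mathcal G|\le\psi(\varepsilon)$. Suppose also that, for every $u\in(0,1]$, it has a $\Delta$-cover of radius $u$ and size at most $e^{\psi(u)}$. Then with probability at least $1-2\delta$,*
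$$\widehat V_H(R)\le V(R)+C\varepsilon\qquad\text{for all }R\in\mathcal G.$$

*Proof.* Note that $\lambda N\varepsilon\ge H\ge h_0$.

(i) By (7),

$$\mathbb E[f_R-\lambda f_R^2]=\mathbb E_R\Big[\Phi_\tau\Big(1-\frac\lambda{P+\lambda}\Big)^2\Big]\ge V(R)-2\beta(R).$$

Since $e^{-y}\le1-y+y^2$ for $y\ge0$, we get $\mathbb Ee^{-\lambda f_R}\le e^{-\lambda(V(R)-2\beta(R))}$. Markov's inequality bounds the failure probability by $e^{-\lambda N\varepsilon}\le\delta$.

(ii) *A single set.* The inequality $e^{\lambda/(P+\lambda)}\le1+\lambda/P$ and (7) give $\mathbb Ee^{\lambda f_R}\le1+\lambda V(R)$. Consequently, for $x\ge0$,

$$\Pr\big[\widehat V_H(R)>V(R)+\varepsilon x/H\big]\le e^{-x}. \tag{10}$$

*Increments.* Let $B=(\lambda+h_0/(2W))^{-1}$, so that $0\le f_R\le B$. The difference $f_R-f_{R'}$ vanishes unless the sample matches exactly one of the two sets. By (7),

$$\mathbb E(f_R-f_{R'})^2\le2B\Delta(R,R'). \tag{11}$$

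Since $H\le2(m+1)h_0$ and $\gamma\le\sqrt{8m}$, we have $B\le2W/h_0\le12e^{2\ell}U/H$. Also $B\le1/\lambda$. With $y=e^{2\ell}\varepsilon$, these bounds give

$$\lambda B\le12y,\qquad BH/N\le\varepsilon\min\{1,12y\}. \tag{12}$$

*Chaining.* Let $s_*$ be the least nonnegative integer with $2^{s_*}\ge\ln(1/\varepsilon)/\ell$. For $0\le s<s_*$, let $\mathcal C_s$ be a cover of radius $u_s=\exp(-2^{s+1}\ell)$. Put $\mathcal C_{s_*}=\mathcal G$. Then $\ln|\mathcal C_s|=O(2^sH)$ for all $s\le s_*$. For each $R\in\mathcal G$, choose $R_s\in\mathcal C_s$ within distance $u_s$ for $s<s_*$, and let $R_{s_*}=R$.

By (10) and a union bound, $\widehat V_H\le V+C\varepsilon$ on $\mathcal C_0$ except with probability $e^{-H}$.

For $1\le s\le s_*$, apply Bernstein's inequality and (11) to all pairs in $\mathcal C_s\times\mathcal C_{s-1}$ at distance at most $2u_{s-1}$. Except with probability $e^{-2^sH}$, every difference $\widehat V_H(R_s)-\widehat V_H(R_{s-1})$ exceeds its mean by at most

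$$C\Big(\sqrt{2^su_{s-1}BH/N}+2^sBH/N\Big).$$

By (12), the square roots sum to at most

$$C\varepsilon\sum_{s\ge1}2^{s/2}e^{-(2^s-2)\ell/2}=O(\varepsilon).$$

Moreover,

$$2^{s_*}\le1+2\ln(1/\varepsilon)/\ell\le5+2\max\{0,\ln(1/y)\}.$$

The linear terms therefore sum to at most $C\varepsilon\,2^{s_*}\min\{1,12y\}=O(\varepsilon)$.

*Bias.* The bias $V(R)-\mathbb Ef_R$ is the $\mathbb E_R$-mean of $\Phi_\tau\lambda/(P+\lambda)$, a function with values in $[0,\lambda B]$. The biases of $R$ and $R_0$ thus differ by at most $\lambda Be^{-2\ell}\le12\varepsilon$.

Adding the bounds for $R_0$, the increments and the bias proves the inequality. The total failure probability is at most $\sum_{s\ge0}e^{-2^sH}\le2\delta$. ∎

### A.6 ORDERED SELECTION

We use median elimination (Even-Dar et al., 2006, Theorem 10). Given $K$ Bernoulli arms, it makes $O(K\varepsilon^{-2}\ln(1/\delta))$ pulls and, with probability at least $1-\delta$, returns an arm whose mean is within $\varepsilon$ of the largest.

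**Lemma 6.** *Given $K$ ordered Bernoulli arms and a threshold $\theta'$, there is a procedure making $O(K\varepsilon^{-2}\ln(1/\delta))$ pulls that returns an arm or NONE. With probability at least $1-\delta$, both of the following hold:*

- *Any returned arm has mean at least $\theta'-3\varepsilon$.*
- *If some arm has mean at least $\theta'$, an arm no later than the first such arm is returned.*

*Proof.* Maintain an interval $I$, initially the whole list. In round $i\ge1$, let $J$ be its first $\lceil|I|/2\rceil$ arms. Run median elimination on $J$, then estimate the winner's mean to within $\varepsilon$. Allow each step failure probability $\delta2^{-i-1}$.

If the estimate is at least $\theta'-2\varepsilon$, record the winner and replace $I$ by the arms of $J$ that precede it. Otherwise replace $I$ by $I\setminus J$. When $I$ is empty, return the last recorded arm, or NONE if none was recorded.

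Suppose no step fails. Then all recorded arms have mean at least $\theta'-3\varepsilon$, and each precedes those recorded before it. The test passes whenever $J$ contains an arm of mean at least $\theta'$. Hence the first such arm stays in $I$ until it or an earlier arm is recorded.

The interval at least halves in each round, so the cost is

$$O\Big(\varepsilon^{-2}\sum_{i\ge1}K2^{-i}\ln(2^{i+1}/\delta)\Big)=O(K\varepsilon^{-2}\ln(1/\delta)). \qquad ∎$$

### A.7 PROOF OF THEOREM 1

Suppose first that some set of size at most $k$ has value at least $\theta$. Fix a smallest one, $R^\star$, and let $F$ be its closure. Each probabilistic claim below fails with probability $O(\delta)$.

**A useful anchor.** Let $H$ be the least scale with $\Pr_{R^\star}[h(\tau)\le H]\ge\eta_H$. It exists because the largest scale is at least $h_k$ and $\eta_H\le1$.

By (7), a probe matches $R^\star$ and has $h(\tau)\le H$ with probability at least $h_0\eta_H/W$. Except with probability $e^{-h_0}$, some anchor $D$ of scale $H$ is therefore contained in $R^\star$. Condition on the anchor probes, fix one such $D$, and let $\mathcal G$ be the candidates of its group.

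The group has at most $\lceil e^{4H}\rceil$ anchors, each of size at least $k-H/\ell$. It is independent of the closure probes. Lemma 2(ii) with Markov's inequality gives the size hypothesis of Lemma 5(ii), and Lemma 3 gives the cover hypothesis. Hence

$$\widehat V_H\le V+C\varepsilon\quad\text{on }\mathcal G. \tag{13}$$

**A candidate that passes.** By Lemmas 2(i) and 4, $\Delta(F,R^\star)\le\varepsilon$ and $\mathbb E_F[h/P]\le40U$. The candidate $R^\circ=D\cup F\in\mathcal G$ lies between $F$ and $R^\star$. All three sets therefore have the same trace outside a seed event of probability at most $\varepsilon$. In particular, $V(R^\circ)\ge\theta-\varepsilon$.

Splitting according to whether $h(\tau)>H/2$ gives

$$\beta(R^\circ)\le\varepsilon+\frac{2\lambda}H\,\mathbb E_F[h/P]+\Pr\nolimits_{R^\star}[h(\tau)\le H/2]\cdot\min\Big\{1,\frac{2\varepsilon\gamma H}{h_0}\Big\}.$$

The middle term is at most $80\varepsilon$. If $H=h_0$, the last term is zero. Otherwise, minimality of $H$ bounds the probability by $\eta_{H/2}=\max\{\varepsilon,2h_0/(\gamma H)\}$, so the last term is at most $4\varepsilon$.

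Thus $\beta(R^\circ)\le85\varepsilon$, and Lemma 5(i) gives $\widehat V_H(R^\circ)\ge\theta-172\varepsilon$. The group consequently has a nominee of size at most $|R^\star|$. By (13), its value is at least $\theta-C_0\varepsilon$ for an absolute constant $C_0$.

**Correctness.** Apply Lemma 6 to the nominees in order of size, with $\theta'=\theta-C_0\varepsilon$. The output has size at most $|R^\star|$ and value at least $\theta-(C_0+3)\varepsilon$. Every smaller set has value below $\theta$ by the choice of $R^\star$.

If no $R^\star$ exists, then NONE is valid, and so is any nominee of value at least $\theta-(C_0+3)\varepsilon$. Lemma 6 alone covers this case.

**Cost.** By (1), $\gamma\le e^H$ at every scale. The number of anchors at scale $H$ is thus at most

$$2W/\eta_H\le2\gamma^2HU/h_0\le2e^{3H}U/h_0 .$$

They form at most $1+2e^{-H}U/h_0$ groups. The number of scales is at most $m+1\le Q\le U/h_0$. There are therefore $O(U/h_0)$ nominees, and selection costs $O(U/\varepsilon^2)$ replays.

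On every run, the total is $O(W/\varepsilon+U/\varepsilon^2)$ plus the cost of Lemma 4. For $\gamma=1$, this gives (3). For $\gamma=\kappa$, we have $U=Z$ and $W/\varepsilon\le Z(\varepsilon^{-2}+8r)$, which gives (4). Dividing $\varepsilon$ and $\delta$ by absolute constants completes the proof. ∎

### A.8 PROOF OF THEOREM 2

All records are actionable, and each seed specifies a base ranking. Every read uses this ranking with previously returned records moved to the end. If at least $m$ records survive, the $T$ reads return the first $m$ survivors. Call this set the *context*. Labels are fair coins except on the contexts specified below.

In the null instance, every label is a fair coin. All sets then have value $1/2<\theta-\varepsilon$, so the procedure must return NONE with probability at least $1-\delta$. Write $\mathbb E_0$ for expectation in the null instance of each construction.

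**The confidence term.** Fix the base ranking. For each $m$-subset $J$ of its first $m+k$ records, define an alternative in which context $J$ succeeds with probability $\theta$. Deleting the other $k$ of these records attains $\theta$, so NONE is wrong in this alternative.

Let $N_J$ count replays with context $J$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The chain rule and data processing give

$$\mathbb E_0[N_J]\cdot\mathrm{kl}\big(\tfrac12,\tfrac12+2\varepsilon\big)\ge\mathrm{kl}(1-\delta,\delta)\ge c\ln(1/\delta).$$

The divergence on the left is $O(\varepsilon^2)$. Summing over the $Q$ choices of $J$ gives $\Omega(Q\varepsilon^{-2}\ln(1/\delta))$. This proves the theorem when $k<6m$.

**Construction for the term $k/m$.** Suppose $k\ge6m$. Put $s=\lfloor k/(6m)\rfloor\ge k/(12m)$ and $\alpha=16\varepsilon\le1$. Take four disjoint blocks:

- $A_1$, with $k-3s+m-1$ records;
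- $A_2$ and $A_3$, each consisting of $s$ pairs of records;
- $A_4$, with $s$ records.

Together they have at most $m+2k$ records. The seed chooses $x\in A_2$ and $y\in A_3$ independently and uniformly. The base ranking lists $A_1$, then $x,y$, then $A_4$, then the remaining records, with each part in a fixed order.

A *core* $J$ consists of $m-1$ records of $A_1$ and one record of $A_4$. The number of cores is

$$s\binom{k-3s+m-1}{m-1}\ge s\Big(1-\frac{3sm}k\Big)\binom{k+m-1}{m-1}\ge\frac s2\cdot\frac{mQ}{m+k}\ge\frac Q{28}. \tag{14}$$

The first inequality holds because the ratio of the two binomial coefficients is $\prod_{i=1}^{m-1}(1-3s/(k+i))$.

Let $\sigma:A_2\cup A_3\to\{\pm1\}$ give opposite signs to the two records of each pair. In alternative $(J,\sigma)$, context $J$ succeeds with probability $(1+\alpha\sigma_x\sigma_y)/2$.

Delete $A_1\setminus J$, all $2s$ records of sign $+1$, and the records of $A_4$ that precede its member of $J$. This uses at most $k$ deletions. The context is $J$ exactly when $\sigma_x=\sigma_y=1$, which has probability $1/4$. The value is $1/2+\alpha/8=\theta$, so NONE is wrong in every alternative.

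**Each replay tests at most one core.** A deletion set $X$ can produce a core only if $|A_1\setminus X|=m-1$ and $A_4\not\subseteq X$. In that case, the only possible core consists of $A_1\setminus X$ and the first record of $A_4\setminus X$. It is the context exactly when $x,y\in X$. Assign the replay to this core, and let $N_J$ count the replays assigned to $J$. The assignment depends only on $X$.

Fix $J$. Generate its assigned replays from an independent stream of i.i.d. triples $(x,y,\xi)$ with $\xi\in\{\pm1\}$. The conditional mean of $\xi$ is zero under the null and $\alpha\sigma_x\sigma_y$ under $(J,\sigma)$. The label is $(1+\xi)/2$ if $x,y\in X$, and a separate fair coin otherwise. All other randomness has the same law in these instances.

**Indistinguishability.** Let $t=\lfloor s/(4\alpha^2)\rfloor$. Compare the first $t$ triples under the null with their mixture over uniform $\sigma$. One triple has likelihood ratio $1+\alpha\xi\sigma_x\sigma_y$. Therefore

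$$1+\chi^2=\mathbb E(1+\alpha^2\rho_1\rho_2)^t\le\mathbb E\,e^{b\rho_1\rho_2},\qquad b=t\alpha^2\le s/4.$$

Here $\rho_1,\rho_2$ are the normalized overlaps of two independent sign assignments on $A_2$ and $A_3$. They are independent, and each is an average of $s$ independent uniform signs.

Let $g$ be a standard Gaussian. Applying $\mathbb Ee^{v\rho_i}\le e^{v^2/(2s)}$ twice gives

$$\mathbb E\,e^{b\rho_1\rho_2}\le\mathbb E\,e^{b^2\rho_2^2/(2s)}=\mathbb E\,e^{gb\rho_2/\sqrt s}\le\mathbb E\,e^{g^2b^2/(2s^2)}=\Big(1-\frac{b^2}{s^2}\Big)^{-1/2}\le1+\frac1{30}.$$

The total variation distance is thus at most $\frac12\sqrt{\chi^2}<1/8$.

Suppose $\mathbb E_0N_J\le(t+1)/4$. By Markov's inequality, the event that the procedure returns NONE with $N_J\le t$ has null probability at least $1-\delta-1/4\ge1/2$. This event depends on the stream only through its first $t$ triples. Its probability under the mixture is therefore at least $3/8>\delta$, which contradicts correctness for some $\sigma$.

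Hence $\mathbb E_0N_J>(t+1)/4\ge s/(16\alpha^2)$ for every core. Summing with (14) gives $\Omega(Qk/(m\varepsilon^2))$ replays. The larger of the two lower bounds is at least half their sum, which proves (5). ∎

### A.9 PROOF OF COROLLARY 1

The function $\ln(x+2)/x$ decreases for $x>0$. Hence $k\ell/m\le\ln(k+2)$ when $k\le m$.

For part 1, either $k\le m$ and $k\ell/m\le\ln(r_0+2)$, or $m<k$ and $\ell\le\ln(r_0+2)$. In both cases (3) matches (5) up to a factor depending only on $r_0$.

For part 2, the hypotheses give $r^2\ell\le\varepsilon^{-2}$ and $\ln(k/\delta)+\ln(k+2)=O(\ln(1/\delta))$. Thus (4) matches (5).

For part 3, use $r^2\ell\le\varepsilon^{-2}$ and $\ln(r/\delta)\le2\ell\ln(1/\delta)$ in (4). ∎
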